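# The Price of Orchestration: Minimal Contracts that Independent Learners Provably Follow

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal that wants independent AI agents to cooperate can pay them, but it cannot fine them or edit their training. How much must it pay, and will agents that learn by trial and error respond? We answer both questions for every finite-horizon Markov game with observed actions. The least subsidy with which any mechanism can sustain a given joint policy in equilibrium is determined by one optimal stopping problem per agent. Our main result is that a single fixed contract attains this price, up to any $\varepsilon>0$, against independent policy gradient learners, from every initialization and in polynomially many episodes. The game needs no potential or zero-sum structure, there is no assumption on state coverage, and the agents may aggregate states arbitrarily. The proof rests on a global variational inequality, which the contract enforces through payments that disappear once the agents comply. In symmetric sequential social dilemmas that mix, the price of maximum welfare is bounded independently of the horizon, whereas Markov contracts can cost a constant fraction of the welfare.

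## 1 Introduction

AI agents that share an environment are often owned and trained by different parties. Each improves its own return, and in sequential social dilemmas (SSDs) this can leave all of them worse off [Leibo et al., 2017]. An outside party can still recommend actions and offer money.

Ivanov, Dütting, Talgam-Cohen, Wang and Parkes [2024] model this party as a principal that offers nonnegative contracts in a Markov decision process (MDP). They identify the maximization of welfare with minimal intervention as an open question. Their approach is to make a welfare-maximizing policy dominant using Markov contracts, freeze the principal, and train fresh agents against it. In the Coin Game this works empirically, at a cost of about 30% of the welfare.

Two questions remain. The first is how small the subsidy can be when the form of the contract is unrestricted. The second is whether learners will find the intended behavior. These goals appear to conflict. Cheap equilibria rely on threats and leave agents nearly indifferent. Gradient learners make only local improvements, and they learn nothing about states they do not visit. Dominance does not resolve the conflict: it can be expensive, and even a lone agent can get stuck short of its optimal policy.

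**Our Contribution.** We show that, in the long run, convergence costs essentially nothing beyond the cheapest equilibrium.

We first identify the *price* of a target joint policy, which no mechanism can undercut in equilibrium (Theorem 3.1). We then construct a contract (Algorithm 1) that pays this price plus an arbitrarily small nudge. At *every* policy profile, the agents' total first-order gain from greater obedience is at least the nudge times the probability that someone disobeys (Theorem 3.3).

Next, we turn to learning. Independent REINFORCE learners reach the target in time average, at a rate polynomial in the horizon and in the numbers of agents, individual actions and features (Theorem 4.1). Independent natural policy gradient converges geometrically in the last iterate (Theorem 4.2). The contract tolerates approximation error, which gives an end-to-end guarantee for a principal trained in a simulator (Theorem 4.4).

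Finally, we show that in symmetric SSDs that mix, maximum welfare costs a constant per agent, however long the episode is (Theorem 5.1).

### 1.1 Related Work

Monderer and Tennenholtz [2004] showed that, in normal-form games, promises that are never paid can make a Nash equilibrium dominant. The work closest to ours is that of Zhang et al. [2023], who use this idea to steer no-regret learners to a given equilibrium of an extensive-form game. They also observe that dominance is no longer free when only trajectories are visible. Our *wage*, paid to obedient agents when another agent disobeys, comes from these two papers. Zhang et al. [2025] characterize the principal's optimal value in normal-form games and allow unknown utilities. Yorulmaz and Başar [2026] treat unknown utilities in extensive form.

These steering results assume vanishing regret, which policy gradient does not guarantee in a sequential game. The bounds of Zhang et al. [2023] are also polynomial in the size of the game tree, which for a Markov game is exponential in the horizon. Huang et al. [2024] do steer policy gradient dynamics. Their mediator observes the agents' policies and chooses new rewards after every update. Our contract is fixed and sees only the play.

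Global convergence of independent policy gradient is known under structural conditions. Examples are zero-sum games [Daskalakis et al., 2020], potential games [Leonardos et al., 2022; Ding et al., 2022], and certain single-controller games [Anagnostides et al., 2023]. The bounds usually involve a distribution mismatch coefficient [Agarwal et al., 2021]. For general games, Giannou et al. [2022] give local guarantees. It is well known that a Minty-type inequality yields convergence of gradient play [Mertikopoulos and Zhou, 2019], and our analysis of that step follows Zinkevich [2003]. Our contribution is that such an inequality can be created in every Markov game at the minimum price.

The price formula applies the minmax threats of repeated-game theory [Abreu, 1988; Dutta, 1995]. Reimbursing an agent's Q-value gap for the recommended action appears in Ivanov et al. [2024] and Ben-Porat et al. [2024], and is related to policy teaching [Zhang et al., 2009] and reward shaping [Ng et al., 1999]. We reimburse the gap for every action, including those of an agent under punishment. Bollini et al. [2024] show the value of history-dependent contracts for one agent with hidden actions.

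## 2 Problem Setup

### 2.1 Principal-Multi-Agent MDPs

We use the multi-agent model of Ivanov et al. [2024], with observed actions and an undiscounted horizon $T$. There are $k$ agents. Agent $i$ has a set $A_i$ of at most $n$ actions, and $A=\prod_i A_i$. The finite state set $S$ is split into layers $S_0=\{s_0\},S_1,\dots,S_T$. In a state $s\in S_t$ with $t<T$, the joint action $a$ gives agent $i$ the reward $r_i(s,a)\in[0,1]$, and the next state is drawn from $\mathcal T(s,a)\in\Delta(S_{t+1})$.

All value functions vanish on $S_T$. For a function $f$ on states, write
$$Q_i[f](s,a)=r_i(s,a)+\mathbb E_{s'\sim\mathcal T(s,a)}f(s').$$

A *target* is a joint policy $\sigma:S\to\Delta(A)$, possibly correlated. We write $V_i^\sigma(s)$ for agent $i$'s expected total reward from $s$ under $\sigma$. The main example is a target that maximizes the welfare $\sum_iV_i^\sigma$. A *trajectory* is a sequence of states and joint actions.

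### 2.2 Mechanisms

To make "minimal" meaningful, we compare against a broad class of mechanisms. At each step, a *mechanism* may exchange private, randomized messages with the agents. The agents then act simultaneously, and the MDP moves according to $\mathcal T$. Payments may depend on everything that has happened, but must be nonnegative (*limited liability*). The principal commits to the mechanism for the episode.

Agents can observe states and past joint actions, and can randomize privately. An agent's *return* is the sum of its rewards and payments.

## 3 Purely Economic Setting

In this section the MDP is known. We define the price of a target and then give a contract that attains it. All proofs are in Appendix A.

### 3.1 The Price of a Target

Suppose the other agents punish agent $i$ by playing $\nu_i(s)\in\Delta(A_{-i})$. Its Q-function and value are then
$$m_i(s,a_i)=\mathbb E_{a_{-i}\sim\nu_i(s)}\,Q_i[M_i](s,a_i,a_{-i}),\qquad M_i(s)=\max_{a_i}m_i(s,a_i).\tag{1}$$

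Now suppose that the principal draws $c\sim\sigma(s)$ and privately recommends $c_i$ to agent $i$. The others obey, and they punish $i$ from its first disobedience onward. Without payments, agent $i$ faces an optimal stopping problem with Q-function
$$\ell_i(s,c_i,a_i)=\mathbb E_{c\sim\sigma(s)}\big[Q_i[F](s,a_i,c_{-i})\,\big|\,c_i\big],\qquad F=\begin{cases}L_i&\text{if }a_i=c_i,\\ M_i&\text{if }a_i\ne c_i.\end{cases}\tag{2}$$
Here $L_i(s,c_i)=\max_{a_i}\ell_i(s,c_i,a_i)$ and $L_i(s)=\mathbb E_{c\sim\sigma(s)}L_i(s,c_i)$. Only recommendations of positive probability are considered.

A star marks the solution of (1) and (2) in which each $\nu_i(s)$ is chosen, backward in time, to minimize $M_i(s)$. Computing it takes one linear program per agent and state. Define
$$\mathrm{Price}_i(\sigma)=L_i^*(s_0)-V_i^\sigma(s_0)\ge0,\qquad \mathrm{Price}(\sigma)=\sum_i\mathrm{Price}_i(\sigma).$$

**Theorem 3.1.** *Consider any mechanism and any strategy profile whose trajectory distribution is within total variation distance $\delta$ of that of $\sigma$. If agent $i$'s strategy is an $\varepsilon$-best response, then its expected payment is at least $\mathrm{Price}_i(\sigma)-\varepsilon-2T\delta$.*

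The bound holds even if the principal selects the equilibrium. It also applies, episode by episode, to a principal that adapts over time.

### 3.2 A Contract that Attains the Price

We allow approximate Q-functions from the start.

**Definition 3.2.** An *$\eta$-accurate plan* consists of punishments $\nu_i$ and functions $m_i,\ell_i$, with values in $[0,T-t]$ on layer $t$, that satisfy their equations in (1) and (2) up to an additive error $\eta$. The functions $M_i$ and $L_i$ are defined from $m_i$ and $\ell_i$ exactly as above.

The starred solution is a $0$-accurate plan. The contract below remembers only the set $D$ of agents that have disobeyed in the current episode.

> **Algorithm 1: The contract**
>
> *Input:* a target $\sigma$, an $\eta$-accurate plan, and a nudge $\xi\in(2T\eta,1]$.
>
> Start each episode with $D=\emptyset$. In each state $s$:
>
> 1. Privately recommend an action $c_i$ to each $i\notin D$. If $D=\emptyset$, draw $c\sim\sigma(s)$. If $D=\{j\}$, draw $c_{-j}\sim\nu_j(s)$. Otherwise, recommend arbitrary fixed actions.
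> 2. Observe $a$, and let $D'=D\cup\{i\notin D:a_i\neq c_i\}$.
> 3. Pay each agent $i$ the sum of those of the following amounts that apply.
>    - **Gap:** $L_i(s,c_i)-\ell_i(s,c_i,a_i)$ if $D=\emptyset$, and $M_i(s)-m_i(s,a_i)$ if $D=\{i\}$.
>    - **Nudge:** $\xi$ if $D=\emptyset$ and $a_i=c_i$.
>    - **Wage:** $3T$ if $D'\neq\emptyset$ and $i\notin D'$.
>    - **Compensation:** $T$ if $D\subseteq\{i\}$, $i\in D'$ and $|D'|\ge2$.
> 4. Set $D=D'$.

Each agent's payment at a step lies in $[0,5T]$.

The first agent to disobey is both punished and reimbursed. The punishment caps its value, which limited liability prevents the principal from doing with a fine. The reimbursement puts a floor under its value, whatever mistakes it makes later.

The floor is what a local learner needs. Consider a lone agent that can stay out for a reward of $1/2$, or enter and then earn $1$ with the right action and $0$ with the wrong one. With only a small nudge, the policy "stay out, and err after entering" is a stationary point of gradient ascent. Gap payments remove such points.

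To state the main property, let a *history* $h$ list everything that has happened in the episode, ending with the current state. A policy $\pi_i$ maps $h$ and the agent's own current recommendation, if any, to a distribution over actions. Policies that use less information are special cases. Let $U_i^\pi(h,c_i,a_i)$ be agent $i$'s expected remaining return if it receives $c_i$ and plays $a_i$, with all other decisions made according to $\pi$. Define the *local regret*
$$R_i^{\rm loc}(\pi)=\mathbb E_\pi\sum_{t:\ i\notin D_t}\big[U_i^\pi(h_t,c_{i,t},c_{i,t})-U_i^\pi(h_t,c_{i,t},a_{i,t})\big].\tag{3}$$
This is the derivative of the agent's expected return when each of its decisions is shifted toward obedience. The *global regret* $R_i^{\rm glob}(\pi)$ is its gain from switching to the policy that always obeys. Finally, let $\delta(\pi)$ be the probability that some agent disobeys during the episode.

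**Theorem 3.3.** *Let $\kappa=\xi-2T\eta$. Under Algorithm 1, every profile $\pi$ satisfies*
$$\sum_{i=1}^kR_i(\pi)\ \ge\ \kappa\,\delta(\pi),\tag{4}$$
*where each $R_i$ may separately be taken to be $R_i^{\rm loc}$ or $R_i^{\rm glob}$. Moreover, the trajectory distribution is within total variation distance $\delta(\pi)$ of that of $\sigma$, and agent $i$'s expected payment is at most*
$$L_i(s_0)-V_i^\sigma(s_0)+T(\xi+\eta)+5T^2\delta(\pi).\tag{5}$$

Individual regrets can be negative, since an agent may profit from disobeying when its punishers are unreliable. But an unreliable punisher gives up a wage, and its regret covers the first agent's profit.

**Corollary 3.4.** *Take any Nash equilibrium of any mechanism, and any $\varepsilon\in(0,1]$. There is an instance of Algorithm 1, with partial trajectories as states, in which every Nash equilibrium and every coarse correlated equilibrium has the same trajectory distribution as the given equilibrium and pays each agent at most $\varepsilon$ more in expectation.*

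## 4 Learning Setting

We follow the two phases of Ivanov et al. [2024]. The principal is trained in a simulator and then frozen. Independent agents then learn over episodes $e=1,\dots,K$.

**Agents' learning.** Agent $i$ compresses what it has seen into a feature $x$ from a finite set $X_i$. The feature map is arbitrary, except that $x$ must reveal whether a recommendation was made at this step and, if so, the recommended action $c(x)$. The feature could be the state together with the recommendation, or the recommendation alone.

The agent runs projected REINFORCE [Williams, 1992] with uniform exploration, as in Daskalakis et al. [2020]. It keeps parameters $\theta^e(x)\in\Delta(A_i)$ and plays
$$\pi_i^e(a\mid x)=(1-\zeta_e)\,\theta^e(x)_a+\zeta_e/|A_i|.$$
Let $G$ be its return in the episode, and let $N(x,a)$ count how often it played $a$ at feature $x$. With $\mathrm{Proj}$ the Euclidean projection onto $\Delta(A_i)$, it updates
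$$g(x,a)=\frac{G\,N(x,a)}{\pi_i^e(a\mid x)},\qquad \theta^{e+1}(x)=\mathrm{Proj}\big(\theta^e(x)+\lambda_e\,g(x,\cdot)\big).$$
The agent needs no model of the MDP, the contract or the other agents.

**Theorem 4.1.** *Let all agents run this algorithm under Algorithm 1, from arbitrary initial parameters. Suppose that each uses its own schedule, with $\lambda_e$ nonincreasing, $e\lambda_e\to\infty$, $\zeta_e\to0$ and $\lambda_e/\zeta_e\to0$. Then $\frac1K\sum_{e\le K}\mathbb E\,\delta(\pi^e)\to0$. In particular, if $\lambda_e=e^{-2/3}/(6nT^3)$, $\zeta_e=e^{-1/3}$ and $|X_i|\le X$ for all $i$, then*
$$\frac1K\sum_{e=1}^K\mathbb E\,\delta(\pi^e)\le\frac{20\,k\,n\,X\,T^3}{\kappa\,K^{1/3}}.$$

The proof bounds each agent's regret separately. By (4), convergence therefore persists if some agents instead use any algorithm with sublinear regret against always obeying.

Natural policy gradient [Kakade, 2001] with exact Q-values converges much faster. Here we let the feature consist of the state, the recommendation, and whether $D=\emptyset$. For a reachable feature that carries a recommendation, put $Q_i^\pi(x,a)=\mathbb E[U_i^\pi(h,c_i,a)\mid x]$ and update
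$$\pi_i^{e+1}(a\mid x)\ \propto\ \pi_i^e(a\mid x)\exp\big(\lambda\,Q_i^{\pi^e}(x,a)\big).$$
At other features, any fully mixed behavior is allowed.

**Theorem 4.2.** *Start from a fully mixed profile $\pi^0$ in which every recommendation is obeyed with probability at least $p_0$. For any $\lambda>0$, let $e_1=\lceil\log(4kT^2/(p_0\kappa))/(2T\lambda)\rceil$. Then for all $e\ge e_1$,*
$$\delta(\pi^e)\le\frac{kT}{p_0}\exp\Big(2T\lambda e_1-\frac{\lambda\kappa}{2}(e-e_1)\Big).$$

With $\lambda=1/T$ and uniform initial policies, $O\big(\frac T\kappa\log\frac{knT}{\kappa\varepsilon}\big)$ iterations give $\delta\le\varepsilon$, regardless of the number of states.

**Principal's learning.** Suppose that a simulator, given $(s,a)$, returns the rewards and a sampled next state.

**Proposition 4.3.** *Fix $\sigma$. Draw $\lceil T^2\log(4k|S||A|/\varphi)/(2\eta^2)\rceil$ samples for each $(s,a)$, and compute the starred solution in the empirical MDP. With probability at least $1-\varphi$, the result is an $\eta$-accurate plan with $L_i(s_0)\le L_i^*(s_0)+T\eta$ for all $i$.*

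The training phase scales with the number of joint actions. The agents' learning does not. Combining the two phases gives our main result.

**Theorem 4.4.** *Fix any principal-multi-agent MDP, any target $\sigma$ and any $\varepsilon\in(0,1]$. Set $\xi=\varepsilon/(4kT)$ and $\eta=\xi/(4T)$. Run Algorithm 1 with the starred plan, or with any plan satisfying the conclusion of Proposition 4.3. Let the agents use the explicit schedule of Theorem 4.1, from any initialization. Then for every*
$$K\ge\big(1600\,k^3nXT^6/\varepsilon^2\big)^3,$$
*the following hold in expectation, averaged over the first $K$ episodes:*

1. *the probability of any disobedience in an episode is at most $\varepsilon$;*
2. *the welfare is within $\varepsilon$ of the welfare of $\sigma$;*
3. *the total payment, including wages and compensation, is at most $\mathrm{Price}(\sigma)+\varepsilon$.*

By Theorem 3.1, no mechanism sustains $\sigma$ for less than $\mathrm{Price}(\sigma)$, even with rational agents placed in the equilibrium that the principal prefers.

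## 5 Application to Sequential Social Dilemmas

We compare the price with the cost of two solution concepts in Ivanov et al. [2024]. In both, contracts depend only on the current state. The target must be either a Markov perfect equilibrium (MPE) or dominant. In either case, agent $i$ can best respond to the others' unchanging target policies, so it must be paid at least its gain from doing so.

**Repeated Prisoner's Dilemma.** Take one state per layer and the payoffs of Ivanov et al., divided by four. Mutual cooperation gives each agent $3/4$, and mutual defection gives each $1/2$. A lone defector gets $1$ and its opponent gets $0$. The target is mutual cooperation.

Always defecting gains $T/4$, so Markov contracts cost a third of the welfare. In contrast, with $u$ steps left, $M^*(u)=u/2$ and
$$L^*(u)=\max\{3/4+L^*(u-1),\ 1+(u-1)/2\}=3u/4+1/4\qquad(u\ge1).$$
The price is thus $1/4$ per agent for the whole episode.

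**A gift game.** At the first step, agent 1 chooses In or Out. After In, both agents get $2/3$ at each later step. After Out, agent 2 gets nothing and decides at each step whether agent 1 gets $0$ or $1$. The target is In, with no gifts after Out. It is a welfare-maximizing MPE, so its price is zero.

For In to be dominant, it must also be optimal against an agent 2 that would always give. After In, the play does not reveal whether agent 2 would have done so. Dominance therefore costs at least $(T-1)/3$ on the target path.

*Table 1: Payment to agent 1 per episode.*

| | Prisoner's Dilemma | Gift game |
|---|---|---|
| Markov contracts, MPE | $T/4$ | $0$ |
| Markov contracts, dominant strategies | $\ge T/4$ | $\ge(T-1)/3$ |
| Algorithm 1, learning agents | $\le1/4+\varepsilon$ | $\le\varepsilon$ |
| Lower bound for any mechanism in equilibrium | $1/4$ | $0$ |

The first example reflects a general fact: the principal needs to cover only an agent's largest single temptation in the episode.

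Call the MDP *symmetric* if, for any agents $i$ and $j$, some relabeling of the agents, their actions and the states within each layer preserves the game and takes $i$ to $j$. Call it *$p$-mixing* if any two distributions $\mathcal T(s,a)$ and $\mathcal T(s',a')$, with $s,s'$ in the same layer, are within total variation distance $1-p$.

**Theorem 5.1.** *In a symmetric $p$-mixing MDP, let $\sigma$ choose uniformly among the joint actions that maximize the expected remaining welfare. Then $\mathrm{Price}_i(\sigma)\le1+2/p$ for every agent $i$ and every horizon $T$.*

For fixed $p$, whenever the welfare grows linearly in $T$, independent learners can therefore be brought to maximum welfare for a vanishing fraction of it. The theorem covers all symmetric repeated games, and also a Coin Game whose board is redrawn with probability $p$ at each step. We have not computed the price of the unmodified Coin Game.

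## 6 Conclusion

With observed actions, a fixed contract can make any target globally attracting for independent policy gradient, at essentially the cost of the cheapest equilibrium that sustains it.

The result has several limits. The principal must commit for a whole episode, and agents that collude could collect wages. The lower bound concerns agents that nearly best respond, so a principal might pay a particular flawed learner less. Our bounds have large exponents and do not cover ordinary asynchronous Q-learning. Extending the result to hidden actions, and efficiently choosing a target that trades welfare against price, are natural next steps.

# Appendix

## A Proofs and Derivations (Sections 3–5)

### A.1 No Mechanism Pays Less (Proof of Theorem 3.1)

By the minimax theorem, in each state agent $i$ has a mixed action under which $Q_i[M_i^*](s,\cdot,a_{-i})$ has expectation at least $M_i^*(s)$ for every $a_{-i}$. Call the policy that plays these mixed actions, with fresh private randomness, its *security policy*. By backward induction, this policy earns expected rewards of at least $M_i^*(s)$ from $s$, whatever the others do.

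Let $Z$ be the set of pairs $(s,c_i)$ with $\ell_i^*(s,c_i,c_i)<L_i^*(s,c_i)$. For such a pair, let $d(s,c_i)\ne c_i$ maximize $\ell_i^*(s,c_i,\cdot)$. Given a trajectory, let $\tau$ be the first time with $(s_\tau,a_{i,\tau})\in Z$, or $\tau=T$ if there is none. Define
$$J=\sum_{t<\tau}r_i(s_t,a_t)+\mathbf 1[\tau<T]\;Q_i[M_i^*]\big(s_\tau,\,d(s_\tau,a_{i,\tau}),\,a_{-i,\tau}\big).$$
This is a function of the trajectory with values in $[0,T]$. Backward induction on (2) gives $\mathbb E_\sigma J=L_i^*(s_0)$.

Let $\mu$ be the trajectory distribution of the given profile. Consider the following deviation. Agent $i$ follows its strategy, including its messages, until it is about to play an action $a_i$ with $(s,a_i)\in Z$. It plays $d(s,a_i)$ instead and then switches to its security policy.

Actions are simultaneous, so the deviation changes neither the play before $\tau$ nor the others' actions at $\tau$. Payments are nonnegative, so its expected return is at least $\mathbb E_\mu J$. The $\varepsilon$-best response condition gives
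$$\mathbb E[\text{payment to }i]\ \ge\ \mathbb E_\mu\Big[J-\sum_t r_i(s_t,a_t)\Big]-\varepsilon.$$
The expression in brackets lies in $[-T,T]$ and has mean $\mathrm{Price}_i(\sigma)$ under $\sigma$. Its mean under $\mu$ differs from this by at most $2T\delta$. ∎

### A.2 Values under the Contract

Fix any profile $\pi$. Let $W_i(h)$ be agent $i$'s expected remaining return at $h$, before the recommendations are drawn. Throughout, $h$ ends in $s\in S_t$, and $h'$ denotes the next history. Write $\eta_t=(T-t)\eta$. By Definition 3.2, both $Q_i[M_i]$ and $Q_i[L_i]$ take values in $[0,T]$.

**Lemma A.1.** *Suppose that $D=\{i\}$ at $h$. Let $\beta(h)$ be the probability that another agent disobeys from $h$ onward. Then*
$$-\eta_t\le W_i(h)-M_i(s)\le\eta_t+2T\beta(h).$$

*Proof.* We use backward induction. The case $t=T$ is trivial. Fix $a_i$, which is independent of $(c_{-i},a_{-i})$ given $h$. Condition also on $(c_{-i},a_{-i})$. Let $Y$ be agent $i$'s expected remaining return, excluding the current gap payment, and let $Q=Q_i[M_i](s,a_i,c_{-i})$.

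If $a_{-i}=c_{-i}$, then $Y=r_i(s,a)+\mathbb E\,W_i(h')$. By induction,
$$-\eta_{t+1}\le Y-Q\le\eta_{t+1}+2T\,\mathbb E\,\beta(h').$$

Otherwise, agent $i$ receives the compensation $T$ and no later payment. Then $Y\in[T,2T]$, so $0\le Y-Q\le2T$.

Now average over $(c_{-i},a_{-i})$. The mean of $Q$ is within $\eta$ of $m_i(s,a_i)$. Hence the gap payment plus the mean of $Q$ is within $\eta$ of $M_i(s)$. Averaging over $a_i$ proves both bounds. ∎

**Lemma A.2.** *Suppose that $i\notin D$ at $h$, that agent $i$ receives the recommendation $c_i$, and that $a_i\neq c_i$.*

*(a) If $D\ne\emptyset$, then $U_i^\pi(h,c_i,c_i)\ge3T$ and $U_i^\pi(h,c_i,a_i)\le T$.*

*(b) Suppose that $D=\emptyset$. Given $(h,c_i)$, let $q$ be the probability that another agent disobeys at this step. Let $\beta_i(h,c_i,a_i)$ be the probability, when $i$ plays $a_i$, that no other agent disobeys at this step but one does later. Then*
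$$U_i^\pi(h,c_i,c_i)\ \ge\ L_i(s,c_i)+\xi+2Tq-\eta_t,\tag{6}$$
$$L_i(s,c_i)-\eta_t\ \le\ U_i^\pi(h,c_i,a_i)\ \le\ L_i(s,c_i)+2Tq+2T\beta_i(h,c_i,a_i)+\eta_t.\tag{7}$$

*Proof.* (a) Obeying earns the wage $3T$ at once. Disobeying earns no payment now or later, because $D$ already contains another agent. The remaining rewards are at most $T$.

(b) We use backward induction. Together, (6) and the lower bound in (7) imply $W_i(h)\ge L_i(s)-\eta_t$ whenever $D=\emptyset$. We may assume this at time $t+1$, since it is trivial at time $T$.

Let agent $i$ play any action $b$, and condition on $(c_{-i},a_{-i})$. Let $Y$ be its expected remaining return, excluding the current gap payment and nudge. Let $Q=Q_i[F](s,b,c_{-i})$, where $F=L_i$ if $b=c_i$ and $F=M_i$ otherwise. There are four cases.

| Other agents | Agent $i$ | Bound | Reason |
|---|---|---|---|
| all obey | obeys | $Y-Q\ge-\eta_{t+1}$ | induction |
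| all obey | disobeys | $-\eta_{t+1}\le Y-Q\le\eta_{t+1}+2T\,\mathbb E\beta(h')$ | Lemma A.1 |
| some disobey | obeys | $Y-Q\ge2T$ | the wage gives $Y\ge3T$ |
| some disobey | disobeys | $0\le Y-Q\le2T$ | the compensation gives $Y\in[T,2T]$ |

Given $(h,c_i)$, the distribution of $(c_{-i},a_{-i})$ does not depend on $b$. The mean of $Q$ under this distribution is within $\eta$ of $\ell_i(s,c_i,b)$. Hence the gap payment plus the mean of $Q$ is within $\eta$ of $L_i(s,c_i)$.

Averaging the first and third rows and adding the nudge gives (6). Averaging the second and fourth rows gives (7). ∎

### A.3 The Variational Inequality (Proofs of Theorem 3.3 and Corollary 3.4)

*Proof of Theorem 3.3.* The only term of (3) that can be nonzero is the one for the step at which $i$ disobeys. There is at most one such step.

The global regret has the same form. Couple the play under $\pi$ with the play under $\pi'=(\text{always obey},\pi_{-i})$ until $i$ disobeys. This shows that $R_i^{\rm glob}(\pi)$ equals (3) with the first $U_i^\pi$ replaced by $U_i^{\pi'}$. The lower bounds for obeying in Lemma A.2 hold for every profile, and $q$ depends only on $\pi_{-i}$. So for either regret, the term for a disobedience by agent $i$ is at least
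$$\kappa-2T\beta_i(h_t,c_{i,t},a_{i,t})\quad\text{if }D_t=\emptyset,\qquad\qquad 2T\quad\text{if }D_t\neq\emptyset.\tag{8}$$

Let $E$ be the event that the first disobedience is by a single agent and that another agent disobeys later. Sum (8) over all disobediences and take expectations.

- The terms $\kappa$ contribute at least $\kappa\,\delta(\pi)$.
- By the tower property, the terms $-2T\beta_i$ contribute exactly $-2T\Pr[E]$. Indeed, $E$ is the disjoint union, over $i$ and $t$, of the events that $D_t=\emptyset$, agent $i$ alone disobeys at time $t$, and another agent disobeys later.
- The terms $2T$ contribute at least $2T\Pr[E]$, since on $E$ some agent disobeys while $D\ne\emptyset$.

Adding the three contributions proves (4).

A play with no disobedience is at most as likely under $\pi$ as under full obedience, and such plays have total probability $1-\delta(\pi)$ under $\pi$. This proves the total variation bound. It also shows that these plays contribute no more to the expected payment than the expected payment under full obedience.

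Under full obedience,
$$W_i(h)=\mathbb E\big[L_i(s,c_i)-\ell_i(s,c_i,c_i)+\xi+r_i(s,c)+W_i(h')\big].$$
Backward induction gives $W_i(h)\le L_i(s)+(T-t)(\xi+\eta)$. The expected payment under full obedience is therefore at most $L_i(s_0)-V_i^\sigma(s_0)+T(\xi+\eta)$. Any other play pays agent $i$ at most $5T^2$. This proves (5). ∎

*Proof of Corollary 3.4.* Use partial trajectories as states. Let $\sigma$ give the conditional distribution of the next joint action in the given equilibrium, and define it arbitrarily at states of probability zero. Then $\sigma$ has the same trajectory distribution as the equilibrium. By Theorem 3.1, the equilibrium pays agent $i$ at least $\mathrm{Price}_i(\sigma)$.

Run Algorithm 1 with the starred plan and $\xi=\varepsilon/T$. The resulting game is finite, so it has equilibria. In any Nash or coarse correlated equilibrium, every expected global regret is at most zero. By (4), disobedience has probability zero. By (5), agent $i$ is paid at most $\mathrm{Price}_i(\sigma)+\varepsilon$. ∎

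### A.4 Independent REINFORCE (Proof of Theorem 4.1)

Fix an agent $i$ and an episode $e$, and condition on the profile $\pi^e$. Returns lie in $[0,B]$ with $B=6T^2$. Sums over $x$ below range over the features that carry a recommendation. Let $\mathbf 1_{c(x)}\in\Delta(A_i)$ be the point mass on that recommendation. Let $v(x)$ be the expected number of visits to $x$, so that $\sum_xv(x)\le T$.

**The mean of the update.** Let $G_{<t}$ be the return collected before time $t$. The action at feature $x$ is drawn from $\pi_i^e(\cdot\mid x)$ with fresh randomness. Hence
$$\bar g(x,a):=\mathbb E\,g(x,a)=\sum_t\mathbb E\Big[\mathbf 1[x_t=x]\big(G_{<t}+U_i^{\pi^e}(h_t,c_{i,t},a)\big)\Big]\in[0,Bv(x)].$$
The term $G_{<t}$ does not depend on $a$, so it cancels in the following inner product:
$$\sum_x\big\langle\bar g(x,\cdot),\ \mathbf 1_{c(x)}-\pi_i^e(\cdot\mid x)\big\rangle=R_i^{\rm loc}(\pi^e).$$
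The vector $\pi_i^e(\cdot\mid x)-\theta^e(x)$ is $\zeta_e$ times a difference of two distributions. Therefore
$$\sum_x\big\langle\bar g(x,\cdot),\ \mathbf 1_{c(x)}-\theta^e(x)\big\rangle\ \ge\ R_i^{\rm loc}(\pi^e)-\zeta_eBT.\tag{9}$$

**The second moment.** We have $N(x,a)\le T$, $\mathbb E\,N(x,a)=v(x)\pi_i^e(a\mid x)$, and $\pi_i^e(a\mid x)\ge\zeta_e/n$. Hence
$$\mathbb E\sum_{x,a}g(x,a)^2\ \le\ B^2T\sum_{x,a}\frac{v(x)}{\pi_i^e(a\mid x)}\ \le\ \frac{B^2T^2n^2}{\zeta_e}.\tag{10}$$

**The potential.** Now take unconditional expectations, and let
$$\Phi_e=\mathbb E\sum_x\|\theta^e(x)-\mathbf 1_{c(x)}\|_2^2\in[0,2|X_i|].$$
Projection onto the simplex does not increase the distance to $\mathbf 1_{c(x)}$. Expanding the square and using (9) and (10) gives
$$\mathbb E\,R_i^{\rm loc}(\pi^e)\le\frac{\Phi_e-\Phi_{e+1}}{2\lambda_e}+\frac{\lambda_eB^2T^2n^2}{2\zeta_e}+\zeta_eBT.$$
Since $\lambda_e$ is nonincreasing, summation by parts yields
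$$\sum_{e\le K}\mathbb E\,R_i^{\rm loc}(\pi^e)\le\frac{|X_i|}{\lambda_K}+\sum_{e\le K}\Big(\frac{\lambda_eB^2T^2n^2}{2\zeta_e}+\zeta_eBT\Big).$$

Under the stated conditions, the right side is $o(K)$. For the explicit schedule, $\lambda_e=e^{-2/3}/(BTn)$ and $\sum_{e\le K}e^{-1/3}\le\frac32K^{2/3}$. The right side is then at most
$$BTn\big(X+\tfrac94\big)K^{2/3}\le20\,nXT^3K^{2/3}.$$
Sum over the agents and apply (4) to each $\pi^e$. ∎

### A.5 Natural Policy Gradient (Proof of Theorem 4.2)

Policies stay fully mixed, so the set of reachable features does not change. Let $o^e(x)$ be the odds of disobeying at $x$, so that $o^0(x)\le1/p_0$. If $Q_i^{\pi^e}(x,c(x))-Q_i^{\pi^e}(x,a)\ge\Delta$ for all $a\neq c(x)$, then
$$o^{e+1}(x)\le\exp(-\lambda\Delta)\,o^e(x).$$

At features with $D\ne\emptyset$, Lemma A.2(a) allows $\Delta=2T$ in every iteration. For $e\ge e_1$, each such recommendation is therefore disobeyed with probability at most $\kappa/(4kT^2)$. A union bound over at most $kT$ decisions gives $\beta_i\le\kappa/(4T)$ at every reachable history.

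At features with $D=\emptyset$, Lemma A.2(b) allows $\Delta=-2T$ in every iteration. For $e\ge e_1$, it allows $\Delta=\kappa-2T\cdot\kappa/(4T)=\kappa/2$. Hence at these features
$$o^e(x)\le\frac1{p_0}\exp\big(2T\lambda e_1-\lambda\kappa(e-e_1)/2\big).$$
The first disobedience occurs at such a feature. A union bound over $kT$ decisions completes the proof. ∎

### A.6 Approximation Error (Proofs of Proposition 4.3 and Theorem 4.4)

*Proof of Proposition 4.3.* The computed functions take values in $[0,T-t]$ on layer $t$. On layer $t+1$, the functions $M_i$ and $L_i$ depend only on samples drawn at layers $t+1$ and later. They are therefore independent of the samples drawn at layer $t$.

Apply Hoeffding's inequality and a union bound over these $2k$ functions and all pairs $(s,a)$. With probability at least $1-\varphi$, every empirical value of $Q_i[M_i]$ and $Q_i[L_i]$ is within $\eta$ of its true value. On this event the plan is $\eta$-accurate.

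Averages, maxima and minmax values are nonexpansive in the sup-norm. Backward induction then gives $|M_i-M_i^*|\le(T-t)\eta$ and $|L_i-L_i^*|\le(T-t)\eta$ on layer $t$. ∎

*Proof of Theorem 4.4.* Here $\kappa=\xi/2=\varepsilon/(8kT)$. Let $\bar\delta$ be the average of $\mathbb E\,\delta(\pi^e)$ over the first $K$ episodes. By Theorem 4.1 and the choice of $K$,
$$\bar\delta\le\frac{160\,k^2nXT^4}{\varepsilon K^{1/3}}\le\frac{\varepsilon}{10kT^2}.$$
The welfare of a trajectory lies in $[0,kT]$. By Theorem 3.3, the average welfare is therefore within $kT\bar\delta\le\varepsilon$ of that of $\sigma$. By (5), the average total payment is at most
$$\mathrm{Price}(\sigma)+kT(\xi+2\eta)+5kT^2\bar\delta\ \le\ \mathrm{Price}(\sigma)+\tfrac38\varepsilon+\tfrac12\varepsilon.\qquad∎$$

### A.7 Symmetric Dilemmas (Proof of Theorem 5.1)

Let $f$ be $M_i^*$ or $V_i^\sigma$, and let $\mathrm{sp}_t(f)$ be the difference between its largest and smallest values on $S_t$. Each $f(s)$ is an average of values $Q_i[f](s,a)$. By mixing, any two such values on layer $t$ differ by at most $1+(1-p)\,\mathrm{sp}_{t+1}(f)$. Hence $\mathrm{sp}_t(f)\le1/p$ for all $t$.

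If all agents play their security policies, the welfare from $s$ is at least $\sum_iM_i^*(s)$. Since $\sigma$ maximizes welfare from every state,
$$\sum_iM_i^*(s)\le\sum_iV_i^\sigma(s).$$

The target $\sigma$ is invariant under the symmetries of the game. So the uniform averages of $M_i^*$ and of $V_i^\sigma$ over a layer do not depend on $i$, and the first is at most the second. Together with the span bound, this gives $M_i^*(s')\le V_i^\sigma(s'')+2/p$ for all $s',s''$ in the same layer. With $C=1+2/p$, it follows that
$$Q_i[M_i^*](s,a')\le Q_i[V_i^\sigma](s,a)+C\qquad\text{for all }s,a,a'.\tag{11}$$

We now show $L_i^*\le V_i^\sigma+C$ by backward induction. For every $a_i$,
$$\ell_i^*(s,c_i,a_i)\le\mathbb E\big[Q_i[V_i^\sigma](s,c)\mid c_i\big]+C.$$
This follows from the induction hypothesis if $a_i=c_i$, and from (11) otherwise. Maximizing over $a_i$ and averaging over $c_i$ gives $L_i^*(s)\le V_i^\sigma(s)+C$. Taking $s=s_0$ proves the theorem. ∎
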